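\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\lm}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\ve}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{Weight Decay and the Convergence of the Back-Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}


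\begin{abstract}
We prove that ordinary weight decay, however weak, keeps stochastic gradient descent bounded on acyclic neural networks of any depth and drives it almost surely to the set of stationary points. This covers sigmoid networks with arbitrary Robbins--Monro learning rates and, when these rates are small, ReLU networks and residual networks with batch normalization. For the usual smooth networks and finite training sets, the decay can be sent to zero: the unregularized error then converges and its gradient tends to zero, for learning rates of order $k^{-\gamma}$ with any $0<\gamma\leq 1$. One cycle in the network is enough to make both results fail.
\end{abstract}

\maketitle

\section{Two Theorems on Stochastic Gradient Descent with Weight Decay}\label{sec-sgd}

\subsection{Statement of the theorems}

Let $Y$ be a measurable space of samples and $G:\R^n\times Y\rightarrow\R^n$ a measurable map. Fix a momentum coefficient $0\leq\beta<1$. A \textbf{schedule} consists of learning rates $\eta_k>0$ and decay coefficients $1\geq\delta_0\geq\delta_1\geq\cdots>0$. Given $\bx_0\in\R^n$ and samples $y_0,y_1,\ldots\in Y$, set $\bv_0=\mathbf{0}$ and
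\begin{equation}\label{eq-sgd}
\bv_{k+1}=\beta\bv_k-\eta_k\left(G(\bx_k,y_k)+\delta_k\bx_k\right),\qquad \bx_{k+1}=\bx_k+\bv_{k+1}.
\end{equation}

\begin{definition}\label{def-cascade}
Let $S_1,\dots,S_r$ be possibly overlapping sets with union $\{1,\dots,n\}$. For a vector $\bx$, write $\bx^i$ for its projection to the coordinates in $S_i$, and put $N_i(\bx)=\max\{1,\|\bx^1\|,\dots,\|\bx^{i-1}\|\}$. We call $G$ a \textbf{cascade} of length $r$ and integer degree $p\geq1$ if there is a $C>0$ such that, for all $\bx$, $y$ and $i$,
\begin{eqnarray}
\|G(\bx,y)\| & \leq & C(1+\|\bx\|)^p, \label{eq-growth}\\
(\bx^i)^TG(\bx,y) & \geq & -CN_i(\bx)^p(1+\|\bx^i\|). \label{eq-cascade}
\end{eqnarray}
The cascade is \textbf{triangular} if, in addition, $\|G(\bx,y)^i\|\leq CN_i(\bx)^p(1+\|\bx^i\|)$.
\end{definition}

The first theorem involves no probability and allows constant learning rates.

\begin{theorem}\label{thm-confine}
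Let $G$ be a cascade of length $r$ and degree $p$. Set $Q=2p(p+2)^r+1$ and fix $\bx_0$. There is a $c>0$, independent of the schedule, with the following property. Assume that either
\begin{enumerate}
	\item $\eta_k\leq c\,\delta_k^Q$ for all $k$, or
	\item the cascade is triangular and $\eta_k/\delta_k^Q\rightarrow0$.
\end{enumerate}
Then there is a $K>0$ such that $\|\bx_k\|\leq K\delta_k^{-Q}$ for all $k$ and all sequences of samples.
\end{theorem}

The second theorem uses the following assumption.
\begin{enumerate}
	\item[(S)] The samples are independent with a common distribution $\mu$, and $G=\nabla_\bx f$ for a measurable function $f\geq0$ that is $C^1$ in $\bx$. There are $C>0$ and an integer $p\geq 1$ such that, for all $y$ and $R>0$, the functions $f(\ast,y)$ and $\|G(\ast,y)\|$ and the Lipschitz constant of $G(\ast,y)$ are at most $C(1+R)^p$ on the ball $\|\bx\|\leq R$.
\end{enumerate}
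Under (S), we write
\[
F(\bx)=\int_Y f(\bx,\ast)\,d\mu,\qquad F_\delta(\bx)=F(\bx)+\frac{\delta}{2}\|\bx\|^2.
\]
The word \textbf{definable} refers to a fixed o-minimal structure on the real field \cite{vdDM}. One such structure contains every function built by finitely many steps from arithmetic operations, $\max$, $\exp$, $\log$ and the Gaussian error function \cite{Speissegger}.

A schedule is \textbf{$P$-slow} if $\delta_k\rightarrow0$ and, for all large $k$,
\begin{equation}\label{eq-slow}
\eta_k\log k\leq\delta_k^P,\qquad \delta_k-\delta_{k+1}\leq\eta_k\delta_k^P.
\end{equation}
For example, take $\eta_k=\eta_0(k+1)^{-\gamma}$ with $0<\gamma\leq1$. Then $\delta_k=1/\log\log(k+16)$ gives a schedule that is $P$-slow for every $P$. If $\gamma<1$, then $\delta_k=\delta_0(k+1)^{-\alpha}$ gives a $P$-slow schedule whenever $0<\alpha<\min\{\gamma,1-\gamma\}/P$.

\begin{theorem}\label{thm-vanish}
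Let $Q\geq1$ be an integer. Assume that:
\begin{enumerate}
	\item Assumption {\rm(S)} holds and $F$ is definable.
	\item The schedule is $P$-slow, where $P=110(p+2)(Q+1)$.
\end{enumerate}
Then, almost surely on the event $\mathcal{A}=\{\sup_k\delta_k^Q\|\bx_k\|<\infty\}$,
\begin{itemize}
	\item $\{F(\bx_k)\}$ converges, and its limit lies in a finite non-random set,
	\item $\|\nabla F(\bx_k)\|=o(\delta_k^{1/2})$ and $\|\bx_k\|=o(\delta_k^{-1/2})$,
	\item $\nabla F$ vanishes at every limit point of $\{\bx_k\}$.
\end{itemize}
Moreover, if \eqref{eq-sgd} is started at time $k_0$ from a fixed point with zero velocity, then the probability of $\mathcal{A}$ tends to $1$ as $k_0\rightarrow\infty$.
\end{theorem}

The iterates may tend to infinity on $\mathcal{A}$, and $\sum\eta_k^2$ may diverge. Under the assumptions of Theorem \ref{thm-confine}, the event $\mathcal{A}$ is certain.

Both theorems are aimed at the problem studied by Wu in \cite{Wu}, which is to make the back-propagation algorithm converge without assuming that the weights stay bounded. Following Bottou \cite{Bottou}, Wu confines the iterates by requiring that no sample push them outward once they leave a certain ball. For the squared error of an acyclic network of height $H$ with bounded activations, this is arranged by adding a penalty that grows faster than the $(H+1)$-th power of the weights. The learning rates are then divided by a possibly large constant, and the conclusions concern the penalized error. Weight decay does not meet Wu's requirement (Remark \ref{rem-not-adequate}). We show in Section \ref{sec-acyclic} that back-propagation is nevertheless a cascade. The outcome is Theorem \ref{thm-bp}, our main result. Weight decay can replace the penalty, the learning rates need no rescaling for the networks of \cite{Wu}, and the usual unbounded activations are allowed. When Theorem \ref{thm-vanish} applies, the penalty also disappears from the conclusions. Section \ref{sec-cycle} shows that acyclicity cannot be dropped.

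The general convergence theorems for deep networks in \cite{BP,DDKL} assume bounded iterates. Boundedness has been proved for one hidden layer with a penalty \cite{ZWLY} and for linear networks \cite{NBRT}. For coercive objectives and small steps, it is known under random reshuffling \cite{JL}, and with high probability under independent sampling \cite{XHT}. The idea of passing estimates from the output layer back to the input appears in \cite{RBS}, where the update of the output layer is modified and the estimates are moment bounds. Vanishing regularization is analyzed for convex objectives in \cite{KWD}. Without regularization, the weights can diverge even along the gradient flow \cite{KGDJ}. That flow is now known to be non-oscillating \cite{DJK}, a result for exact trajectories which we do not use.

\subsection{Proof of Theorem \ref{thm-confine}}

Put
\[
\bh_k=G(\bx_k,y_k)+\delta_k\bx_k,\qquad a_k=\frac{\eta_k}{1-\beta},\qquad \bw_k=\bx_k+\frac{\beta}{1-\beta}\bv_k.
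\]
This substitution is standard for momentum methods; see \cite{GFJ}. From \eqref{eq-sgd} and the convexity of $\|\cdot\|^2$, we get
\begin{equation}\label{eq-w}
\bw_{k+1}=\bw_k-a_k\bh_k,\qquad \|\bv_{k+1}\|^2\leq\beta\|\bv_k\|^2+(1-\beta)a_k^2\|\bh_k\|^2.
\end{equation}
The same relations hold for each projection. Define $L^i_k=\|\bw^i_k\|^2+\frac{2}{1-\beta}\|\bv^i_k\|^2$. There is a $b\geq1$, depending only on $\beta$, such that
\[
b^{-1}L_k^i\leq\|\bx_k^i\|^2+\|\bv_k^i\|^2\leq bL_k^i.
\]

\begin{lemma}\label{lemma-step}
There is a $C_1\geq1$, depending only on $C$ and $\beta$, such that, whenever $\eta_k\leq1$,
\[
L^i_{k+1}\leq\max\left\{L^i_k,\ C_1\frac{N_i(\bx_k)^{2p}}{\delta_k^2}+C_1\frac{\eta_k}{\delta_k}\|\bh^i_k\|^2\right\}.
\]
\end{lemma}

\begin{proof}
We omit the subscript $k$. Expanding the square gives
\begin{eqnarray*}
\|\bw^i_{k+1}\|^2 & = & \|\bw^i\|^2-2a(\bx^i)^T\bh-\frac{2a\beta}{1-\beta}(\bv^i)^T\bh^i+a^2\|\bh^i\|^2\\
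& \leq & \|\bw^i\|^2-2a(\bx^i)^T\bh+\|\bv^i\|^2+\frac{2a^2}{(1-\beta)^2}\|\bh^i\|^2.
\end{eqnarray*}
Adding $\frac{2}{1-\beta}$ times the inequality in \eqref{eq-w}, we obtain
\[
L^i_{k+1}\leq L^i-\|\bv^i\|^2-2a\delta\|\bx^i\|^2-2a(\bx^i)^TG(\bx,y)+\frac{4a^2}{(1-\beta)^2}\|\bh^i\|^2.
\]
Since $\eta\delta\leq1$ and $a\geq\eta$, we have $\|\bv^i\|^2+2a\delta\|\bx^i\|^2\geq2\theta L^i$, where $\theta=\frac{\eta\delta}{2b}\in(0,1)$. By \eqref{eq-cascade} and the inequality of arithmetic and geometric means,
\[
-2a(\bx^i)^TG(\bx,y)\leq2aCN_i(\bx)^p(1+\sqrt{bL^i})\leq\theta L^i+C'\frac{\eta}{\delta}N_i(\bx)^{2p},
\]
with $C'$ depending only on $C$ and $\beta$. So, for a suitable $C_1$,
\[
L^i_{k+1}\leq(1-\theta)L^i+\theta\left(C_1\frac{N_i(\bx)^{2p}}{\delta^2}+C_1\frac{\eta}{\delta}\|\bh^i\|^2\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-confine}]
Put $q_i=(p+2)^i$. Then $q_i\geq pq_{i-1}+2$ and $Q=2pq_r+1$.

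Assume (1). Fix $R>0$ with $R^2\geq\max\{2bC_1,b\|\bx_0\|^2\}$ and put $\rho_k=R/\delta_k$. This sequence is nondecreasing. We claim that
\[
L^i_k\leq\rho_k^{2q_i}/b\quad\text{for all }i\text{ and }k.
\]
This holds for $k=0$. Suppose that it holds at time $k$. Then $\|\bx_k^i\|\leq\rho_k^{q_i}$ for all $i$. So
\[
C_1N_i(\bx_k)^{2p}\delta_k^{-2}\leq C_1\rho_k^{2pq_{i-1}+2}\leq C_1\rho_k^{2q_i-2}\leq\rho_k^{2q_i}/(2b).
\]
By \eqref{eq-growth}, $\|\bh_k\|^2\leq C_2\delta_k^{-2pq_r}$, where $C_2\geq1$ depends only on $C,p,r,R$. Take $c=1/C_2$. Then $\eta_k\leq 1$ and
\[
C_1\eta_k\delta_k^{-1}\|\bh_k\|^2\leq C_1\leq\rho_k^{2q_i}/(2b).
\]
Lemma \ref{lemma-step} now gives the claim at time $k+1$. Hence $\|\bx_k\|\leq r\rho_k^{q_r}\leq rR^{q_r}\delta_k^{-Q}$ for all $k$.

Assume (2). All constants in this paragraph are independent of the samples. We show by induction on $i$ that $\|\bx^i_k\|=O(\delta_k^{-q_i})$. The statements for smaller indices give $N_i(\bx_k)=O(\delta_k^{-q_{i-1}})$. Triangularity then gives
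\[
\eta_k\delta_k^{-1}\|\bh_k^i\|^2=O(\eta_k\delta_k^{-Q})(1+L_k^i)=o(1)(1+L^i_k).
\]
By Lemma \ref{lemma-step}, there are $k'$ and $K'$ such that, for $k\geq k'$,
\[
L^i_{k+1}\leq\max\{L^i_k,\ \tfrac12L^i_k+K'\delta_k^{-2q_i}\}\leq\max\{L^i_k,\ 2K'\delta_k^{-2q_i}\}.
\]
By \eqref{eq-growth}, $L_0^i,\dots,L^i_{k'}$ are bounded uniformly in the samples. So $L^i_k=O(\delta_k^{-2q_i})$, which completes the induction.
\end{proof}

When the decay coefficient is constant, convergence follows from boundedness by a classical argument. We include it because of the momentum term.

\begin{lemma}\label{lemma-constant}
Assume {\rm(S)}. Suppose that $\delta_k=\delta$ for all $k$, that $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, and that $\|\bx_k\|$ is bounded by a non-random constant. Then, almost surely, $\{F_\delta(\bx_k)\}$ converges and $\nabla F_\delta(\bx_k)\rightarrow\mathbf{0}$.
\end{lemma}

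\begin{proof}
The vectors $\bh_k$ are uniformly bounded. By \eqref{eq-w}, so is $\sum\|\bv_k\|^2$. Thus $\{\bw_k\}$ is uniformly bounded and $\bw_k-\bx_k\rightarrow\mathbf{0}$, and it suffices to prove the lemma for $\bw_k$. Put $\tau_k=\|\nabla F_\delta(\bw_k)\|$. We have $\bh_k=\nabla F_\delta(\bw_k)+\zeta_k+O(\|\bv_k\|)$, where the $\zeta_k=G(\bx_k,y_k)-\nabla F(\bx_k)$ are bounded martingale differences. So
\[
F_\delta(\bw_{k+1})=F_\delta(\bw_k)-a_k\tau_k^2-a_k\nabla F_\delta(\bw_k)^T\zeta_k+O(a_k^2+\|\bv_k\|^2).
\]
The terms containing $\zeta_k$ are the increments of an $L^2$-bounded martingale, and $F_\delta\geq0$. Hence, almost surely, $\sum a_k\tau_k^2<\infty$ and $\{F_\delta(\bw_k)\}$ converges. Since $|\tau_{k+1}-\tau_k|=O(a_k)$, the differences $|\tau_{k+1}^3-\tau_k^3|=O(a_k\tau_k^2+a_k^3)$ are summable. So $\{\tau_k\}$ converges, and its limit is $0$ because $\sum a_k=\infty$.
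\end{proof}

\subsection{Proof of Theorem \ref{thm-vanish}}\label{subsec-vanish}

The values of $F_\delta$ at its nearly stationary points lie in finitely many thin intervals, which move slowly with $\delta$. We show that $F_{\delta_k}(\bx_k)$ is eventually trapped near one of them. A large gradient would then force it out of the trap. The first fact is a quantitative Sard theorem in the sense of Yomdin \cite{Yomdin}, and we prove it by selecting curves as in \cite{Kurdyka}. For a fixed objective and bounded iterates, Sard-type theorems are used in a similar way in \cite{Benaim,TD}.

Put
\[
\kappa=(p+2)(Q+1),\qquad\ve=\delta^\kappa,\qquad\ve_k=\delta_k^\kappa,\qquad\B_\delta=\{\bx~|~\|\bx\|\leq\delta^{-Q-1}\}.
\]
Then $\delta_k^P=\ve_k^{110}$. If $\delta$ is small, then on $\B_\delta$ the function $\|G(\bx,y)\|+\|\bx\|$ and the Lipschitz constants of all $\nabla F_{\delta'}$ with $0\leq\delta'\leq1$ are at most $1/\ve$. Define
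\[
Z^m_\delta=\{\bx\in\B_\delta~|~\|\nabla F_\delta(\bx)\|\leq\ve^m\},\qquad V_\delta=F_\delta(Z_\delta^{11}).
\]
These are definable families of compact sets. They are nonempty for small $\delta$, because a minimizer of $F_\delta$ satisfies $\|\bx\|^2\leq2F(\mathbf{0})/\delta$.

We use definable choice, the Monotonicity Theorem and cell decomposition \cite[Section 4]{vdDM}, together with two consequences.
\begin{enumerate}[(D1)]
	\item If $u$ is definable and $u(\delta)=O(\delta^{-q})$ for an integer $q\geq0$, then $|u'(\delta)|\leq\delta^{-q-2}$ for small $\delta$. Otherwise $u'$ would have constant sign and satisfy the opposite inequality near $0$, and integration would contradict the bound on $u$.
	\item In a definable family of maps $t\mapsto\bx(\delta,t)$ from subsets of $\R$ to $\B_\delta$, one has $\int\|\partial_t\bx\|\,dt=O(\delta^{-Q-1})$. Indeed, the domain splits into a uniformly bounded number of points and of intervals on which every coordinate is $C^1$ and monotone.
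\end{enumerate}

\begin{lemma}\label{lemma-sard}
\begin{enumerate}
	\item $\max\{\delta\|\bx\|^2~|~\bx\in Z^1_\delta\}\rightarrow0$ as $\delta\rightarrow0$.
	\item There are bounded definable $C^1$ functions $c_1<\cdots<c_J$ such that, for small $\delta$, the intervals $I_j(\delta)=[c_j(\delta),c_j(\delta)+\ve^{10}]$ cover $V_\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bx(\delta)\in Z^1_\delta$ be any definable curve and put $u(\delta)=F_\delta(\bx(\delta))$. By (D1), $\|\bx'(\delta)\|=O(\delta^{-Q-3})$. Since $\kappa>Q+3$, we get, for small $\delta$,
\[
u'(\delta)=\tfrac12\|\bx(\delta)\|^2+\nabla F_\delta(\bx(\delta))^T\bx'(\delta)\geq\tfrac12\|\bx(\delta)\|^2-1.
\]
As $u\geq0$, it follows that $u$ is bounded near $0$ and that $\|\bx(\delta)\|^2$ is integrable near $0$. The definable function $\delta\|\bx(\delta)\|^2$ has a limit in $[0,\infty]$, and integrability forces this limit to be $0$. Choosing $\bx(\delta)$ of maximal norm proves (1).

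For small $\delta$, the set $V_\delta$ has a constant number $J$ of connected components. Let $c_1<\cdots<c_J$ be their left endpoints. Each of them is a function $u$ as above, and so is bounded. Choose definably $\bx(\delta,t)\in Z^{11}_\delta$ with $F_\delta(\bx(\delta,t))=t$ for $t\in V_\delta$. Differentiation gives $1\leq\ve^{11}\|\partial_t\bx\|$ for all but finitely many $t\in V_\delta$. By (D2), the measure of $V_\delta$ is $O(\ve^{11}\delta^{-Q-1})$, which is at most $\ve^{10}$ for small $\delta$.
\end{proof}

Now we turn to the iterates. By \eqref{eq-slow}, $\eta_k\rightarrow0$ and $\delta_{k+1}\geq(1-\eta_k)\delta_k$ for large $k$. Since $\delta_k\rightarrow0$, this implies $\sum\eta_k=\infty$. Put
\[
T_{k,l}=\sum_{j=k}^{l-1}a_j,\qquad\phi_k=F_{\delta_k}(\bx_k),\qquad\bg_k=\nabla F_{\delta_k}(\bx_k).
\]
If $k$ is large, $l\geq k$ and $T_{k,l}\leq1$, then \eqref{eq-slow} and (D1) give
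\begin{equation}\label{eq-drift}
\delta_k-\delta_l\leq\ve_k^{110},\qquad\ve_l\geq\ve_k/2,\qquad|c_j(\delta_l)-c_j(\delta_k)|+|\ve_l^{10}-\ve_k^{10}|\leq\ve_k^{100}.
\end{equation}
Let $k^+$ be the least $l$ with $T_{k,l}\geq\ve_k^{27}$. Since $a_j=O(\ve_k^{110})$ for $j\geq k$, we have $T_{k,k^+}\leq2\ve_k^{27}$ for large $k$.

Let $\xi_j=G(\bx_j,y_j)-\nabla F(\bx_j)$ if $\bx_j\in\B_{\delta_j}$, and $\xi_j=\mathbf{0}$ otherwise. Let $\Omega_k$ be the event that
\[
\Big\|\sum_{j=k}^{l-1}a_j\xi_j\Big\|\leq\ve_k^{53}\quad\text{for all }l\geq k\text{ with }T_{k,l}\leq1.
\]
Given $K>0$, call a time $j$ \textbf{good} if $\Omega_j$ occurs, $\|\bx_j\|\leq K\delta_j^{-Q}$ and $\|\bv_j\|\leq\ve_j^{53}$. In the next two lemmas, ``large $k$'' refers to a non-random threshold that does not depend on when or where the recursion is started.

\begin{lemma}\label{lemma-good}
\begin{enumerate}
	\item For large $k$, the probability that $\Omega_k$ fails is at most $k^{-2}$.
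	\item For large $k$, if $\bx_k\in\B_{\delta_k}$ and $\|\bv_k\|\leq\ve_k^{53}$, then $\|\bv_{k+1}\|\leq\ve_{k+1}^{53}$.
	\item Almost surely on $\mathcal{A}$, there is a $K$ for which all but finitely many times are good.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\xi_j$ are martingale differences, and $\|\xi_j\|\leq4/\ve_k$ in the range of $j$ defining $\Omega_k$. Over this range, \eqref{eq-slow} gives
\[
\sum_j a_j^2(4/\ve_k)^2\leq\frac{16\ve_k^{108}}{(1-\beta)\log k}.
\]
Apply the maximal form of the Azuma--Hoeffding inequality to each coordinate. It shows that $\Omega_k$ fails with probability at most $2n\exp\left(-\frac{(1-\beta)\log k}{32n\ve_k^2}\right)$. This proves (1).

If $\bx_k\in\B_{\delta_k}$, then $\|\bv_{k+1}\|\leq\beta\|\bv_k\|+\ve_k^{109}$. Put $\nu_k=\|\bv_k\|/\ve_k^{53}$ and $\beta'=(1+\beta)/2$. Since $\ve_{k+1}/\ve_k\rightarrow1$, we get $\nu_{k+1}\leq\beta'\nu_k+(1-\beta')/2$ for large $k$. This proves (2). On $\mathcal{A}$, we have $\bx_k\in\B_{\delta_k}$ from some time on, so $\limsup\nu_k\leq1/2$. Together with (1) and the Borel--Cantelli Lemma, this proves (3).
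\end{proof}

\begin{lemma}\label{lemma-descent}
Fix $K$. Suppose that $k$ is large, that $T=T_{k,l}\leq1$, and that the times $k,\dots,l$ are good. Then
\begin{equation}\label{eq-descent}
\phi_l\leq\phi_k-T\|\bg_k\|^2+T^2\ve_k^{-4}+\ve_k^{50}.
\end{equation}
In particular,
\begin{eqnarray}
\phi_l\leq\phi_k+\ve_k^{40} & & \text{if }T\leq\ve_k^{26}, \label{eq-up}\\
\phi_l\leq\phi_k-\tfrac12\ve_k^{49} & & \text{if }l=k^+\text{ and }\phi_k\notin V_{\delta_k}. \label{eq-down}
\end{eqnarray}
\end{lemma}

\begin{proof}
Write $\ve=\ve_k$. The implied constants below depend only on $\beta$. By \eqref{eq-drift}, the points $\bx_k,\dots,\bx_l$ all lie in $\B_{\delta_k}$. So $\|\bh_j\|\leq1/\ve$ and $\bh_j=\nabla F_{\delta_j}(\bx_j)+\xi_j$ for $k\leq j\leq l$. By \eqref{eq-w} and the bound on the velocities,
\begin{equation}\label{eq-displacement}
\bx_j-\bx_k=-\sum_{i=k}^{j-1}a_i\bh_i+O(\ve^{53})=O(T\ve^{-1}+\ve^{53}).
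\end{equation}
Using \eqref{eq-drift} again, we get $\nabla F_{\delta_j}(\bx_j)=\bg_k+O(T\ve^{-2}+\ve^{52})$. Substitute this in the first equality of \eqref{eq-displacement}. Since $\Omega_k$ occurs,
\[
\bx_l-\bx_k=-T\bg_k+O(T^2\ve^{-2}+\ve^{52}).
\]
As $\delta_l\leq\delta_k$ and $\|\bg_k\|\leq1/\ve$, it follows that
\[
\phi_l\leq F_{\delta_k}(\bx_l)\leq\phi_k+\bg_k^T(\bx_l-\bx_k)+\frac{\|\bx_l-\bx_k\|^2}{2\ve}=\phi_k-T\|\bg_k\|^2+O(T^2\ve^{-3}+\ve^{51}).
\]
This proves \eqref{eq-descent} and hence \eqref{eq-up}. If $\phi_k\notin V_{\delta_k}$, then $\|\bg_k\|>\ve^{11}$. For $l=k^+$, Inequality \eqref{eq-descent} then gives $\phi_l\leq\phi_k-\ve^{49}+5\ve^{50}$, which implies \eqref{eq-down}.
\end{proof}

\begin{lemma}\label{lemma-trap}
If all but finitely many times are good, then there is a $j$ such that $\phi_k=c_j(\delta_k)+O(\ve_k^{10})$.
\end{lemma}

\begin{proof}
Start from a time $k_0$ late enough for Lemma \ref{lemma-descent} to apply from then on, and set $k_{i+1}=k_i^+$. First, $\phi_{k_i}\in V_{\delta_{k_i}}$ for infinitely many $i$. Otherwise \eqref{eq-down} and $\phi_k\geq0$ would give $\sum_i\ve_{k_i}^{49}<\infty$. But $\delta_{k_{i+1}}\geq(1-\ve_{k_i}^{49})\delta_{k_i}$ by \eqref{eq-drift}, so $\delta_k$ could not tend to $0$.

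Let $j$ be the least index such that $\phi_{k_i}\in I_j(\delta_{k_i})$ for infinitely many $i$. Put $\psi_k=\phi_k-c_j(\delta_k)$.

Suppose that $\psi_{k_i}<0$ for a sufficiently large $i$. By the minimality of $j$, we have $\phi_{k_i}\notin V_{\delta_{k_i}}$. So $\psi_{k_{i+1}}<\psi_{k_i}$ by \eqref{eq-down} and \eqref{eq-drift}. Repeating this argument keeps all later $\psi_{k_i}$ negative, contrary to the choice of $j$. Thus $\psi_{k_i}\geq0$ for all large $i$.

Each definable function $(c_{j'}(\delta)-c_j(\delta))/\ve^{10}$ has a limit in $[-\infty,\infty]$ as $\delta\rightarrow0$. Choose $A$ exceeding all the finite limits, among them $0$, by more than $2$. Then, for small $\delta$, the interval $[c_j(\delta)+(A-1)\ve^{10},\,c_j(\delta)+A\ve^{10}]$ misses $V_\delta$. For large $i$, the inequality
\[
\psi_{k_i}\leq A\ve_{k_i}^{10}
\]
passes from $i$ to $i+1$. This follows from \eqref{eq-up} and \eqref{eq-drift} if $\psi_{k_i}\leq(A-1)\ve_{k_i}^{10}$, and from \eqref{eq-down} and \eqref{eq-drift} otherwise. The inequality holds for infinitely many $i$, so it holds for all large $i$.

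Finally, for $k_i\leq k\leq k_{i+1}$, apply \eqref{eq-up} from $k_i$ to $k$ and from $k$ to $k_{i+1}$. This gives $\phi_{k_{i+1}}-\ve_k^{40}\leq\phi_k\leq\phi_{k_i}+\ve_{k_i}^{40}$. The lemma now follows from \eqref{eq-drift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-vanish}]
By Lemma \ref{lemma-good}, Lemma \ref{lemma-trap} applies almost surely on $\mathcal{A}$. For large $k$, choose $l$ with $\ve_k^7\leq T_{k,l}\leq2\ve_k^7$. Lemma \ref{lemma-trap} and \eqref{eq-drift} give $\phi_k-\phi_l=O(\ve_k^{10})$. So $\ve_k^7\|\bg_k\|^2=O(\ve_k^{10})$ by \eqref{eq-descent}. In particular,
\begin{equation}\label{eq-track}
\bx_k\in Z^1_{\delta_k}\quad\text{for all large }k.
\end{equation}
By Lemma \ref{lemma-sard}, $\delta_k\|\bx_k\|^2\rightarrow0$. Hence $\nabla F(\bx_k)=\bg_k-\delta_k\bx_k=o(\delta_k^{1/2})$, and $F(\bx_k)=\phi_k-\frac{\delta_k}{2}\|\bx_k\|^2$ tends to one of the $J$ numbers $c_j(0^+)$. The statement about limit points follows from the continuity of $\nabla F$.

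Now start the recursion at time $k_0$ from a fixed point $\bx$. Choose $A>F_1(\bx)$ such that $V_\delta\subset[0,A-1]$ for all small $\delta$, and put $K=\sqrt{2A+2}+1$. With probability at least $1-\sum_{k\geq k_0}k^{-2}$, all $\Omega_k$ with $k\geq k_0$ occur, provided that $k_0$ is large. On this event, we show by induction that every time $l\geq k_0$ is good and satisfies $\phi_l\leq A+1$. This implies $\mathcal{A}$.

The case $l=k_0$ is clear. Assume the statement for all times before $l$. Then $\|\bx_{l-1}\|^2\leq(2A+2)/\delta_{l-1}$, and $\|\bv_l\|\leq\ve_l^{53}\leq1$ by Lemma \ref{lemma-good}. So $l$ is good, and Lemma \ref{lemma-descent} applies up to time $l$. Set $k_{i+1}=k_i^+$. As long as $k_{i+1}\leq l$, the inequality $\phi_{k_i}\leq A$ passes from $i$ to $i+1$, by \eqref{eq-up} if $\phi_{k_i}\leq A-1$ and by \eqref{eq-down} otherwise. So it holds at the last $k_i\leq l$, and \eqref{eq-up} gives $\phi_l\leq A+1$.
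\end{proof}

\section{Back-Propagation with Weight Decay for Acyclic Neural Networks}\label{sec-acyclic}

\subsection{Acyclic neural networks}

We use the networks of \cite[Section 3]{Wu}, but let vertices and edges carry vectors, so that convolution, pooling and normalization are included.

Consider a finite directed graph without directed cycles, in which parallel edges are allowed. Write $s(e)$ for the vertex at which an edge $e$ starts and $In(v)$ for the set of edges ending at $v$. The vertices with $In(v)=\emptyset$ are the inputs. We assume that exactly one vertex $o$, the output, has no outgoing edge, and that $o$ is not an input. Several outputs can always be merged into one. The height $h(v)$ is the length of a longest path from $v$ to $o$, and $H=\max_vh(v)$.

A sample $y$ assigns a vector $z_v$ to each input. These vectors are assumed to be measurable in $y$ and uniformly bounded. The other vertices compute
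\begin{equation}\label{eq-forward}
u_v=\sum_{e\in In(v)}B_e(\lm_e,z_{s(e)}),\qquad z_v=\s_v(u_v).
\end{equation}
Here $\lm_e$ is the weight vector of $e$, $B_e$ is a fixed bilinear map, the activation $\s_v$ is a Lipschitz map, and $\s_o$ is the identity. A bias is an edge from a constant input, and a sample may be a whole mini-batch. Some edges may be \textbf{shortcuts}, whose weights are frozen. The weights of the remaining, trainable, edges are independent variables and form a vector $\lm\in\R^n$.

The error on a sample is $f(\lm,y)=E(z_o,y)$. We assume that $E\geq0$ is measurable, and convex and $C^1$ in $z$. We also assume that $E(\mathbf{0},y)$, $\nabla_zE(\mathbf{0},y)$ and the Lipschitz constant of $\nabla_zE(\ast,y)$ are bounded uniformly in $y$. The squared error with bounded labels and the cross-entropy both qualify. By convexity, for all $z$ and $d$,
\begin{equation}\label{eq-convex}
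\nabla_zE(z,y)^T(z+d)\geq E(z,y)-E(-d,y)\geq-C(1+\|d\|)^2.
\end{equation}

Let $\s_v'$ be a Borel selection of the Clarke Jacobian of $\s_v$. It is bounded, and it is the usual derivative if $\s_v$ is $C^1$. For a vector $\dot\lm\in\R^n$, set $\dot\lm_e=0$ on shortcuts, $\dot z_v=0$ at inputs, and
\begin{equation}\label{eq-tangent}
\dot z_v=\s_v'(u_v)\sum_{e\in In(v)}\left(B_e(\dot\lm_e,z_{s(e)})+B_e(\lm_e,\dot z_{s(e)})\right)
\end{equation}
elsewhere. Backward propagation is the transpose of this linear recursion. That is, it returns the vector $G(\lm,y)$ characterized by
\begin{equation}\label{eq-backward}
\dot\lm^TG(\lm,y)=\nabla_zE(z_o,y)^T\dot z_o\quad\text{for all }\dot\lm.
\end{equation}

\subsection{The cascade inequalities}

Call a vertex \textbf{bounded} if it is an input or has a bounded activation. Following \cite{CWMLB}, call an activation $\s$ \textbf{near-homogeneous} if $\s'(u)u-\s(u)$ is bounded. The following activations have this property:
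\begin{itemize}
	\item positively homogeneous Lipschitz maps, such as the identity, ReLU, max-pooling and their compositions,
	\item softplus, GELU, SiLU, $\tanh$ and the logistic function, applied coordinatewise,
	\item the bounded maps $u\mapsto\Pi u/\sqrt{\epsilon+\|\Pi u\|^2}$, applied to groups of coordinates, where $\Pi$ is linear and $\epsilon>0$. Up to a constant factor, batch and layer normalization are of this form. Their gains and shifts are the weights of subsequent edges.
\end{itemize}

\begin{definition}\label{def-types}
We consider three types of networks.
\begin{enumerate}[Type I:]
	\item There are no shortcuts, and every vertex other than $o$ is bounded.
	\item There are no shortcuts, and every activation is near-homogeneous.
	\item Every activation is near-homogeneous and $\nabla_zE$ is bounded. There is a set $\mathfrak{T}$ of vertices, the trunk, such that $o\notin\mathfrak{T}$, both ends of every shortcut lie in $\mathfrak{T}$, and every trainable edge ending in $\mathfrak{T}$ starts at a bounded vertex.
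\end{enumerate}
\end{definition}

The networks of \cite[Proposition 3.5]{Wu} with bounded inputs are of Type I. Fully connected and convolutional networks with the activations listed above are of Type II. The residual networks of \cite{HZRS} with the cross-entropy error are of Type III. Their trunk is the residual stream, and every trainable branch passes through a batch normalization just before joining it.

For homogeneous networks, the next lemma comes from Euler's identity, which also underlies the balancing laws of \cite{DHL}. In general that identity has an error. The point is that, if we rescale the edges crossing a cut, this error does not depend on the weights lying before the cut.

\begin{lemma}\label{lemma-network}
For a network of any of the three types, $G$ is a cascade of length $H$ and degree $3H$. For Type I, it is triangular. If all activations have Lipschitz derivatives, then $G=\nabla_\lm f$ and the bounds in {\rm(S)} hold with $p=3H$.
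\end{lemma}

\begin{proof}
Implied constants in this proof are independent of $\lm$ and $y$. Let $R\geq1$, and let $j$ be the length of a longest path ending at $v$. By induction on $j$, the vector $z_v$ and the linear map $\dot\lm\mapsto\dot z_v$ are $O(R^j)$ on the ball $\|\lm\|\leq R$. If the activations have Lipschitz derivatives, the same induction shows that this linear map is Lipschitz in $\lm$ with constant $O(R^{2j})$. This gives \eqref{eq-growth} and the last assertion.

\emph{Type I.} Let $S_i$ consist of the coordinates of the edges ending at height $i-1$. For $\dot\lm=\lm^1$ we have $\dot z_o=z_o$. So \eqref{eq-convex} and \eqref{eq-backward} give \eqref{eq-cascade} for $i=1$. Every edge starts at a bounded vertex. Hence $\nabla_zE(z_o,y)$ and $G^1$ are $O(1+\|\lm^1\|)$. If $i\geq2$ and $\dot\lm$ is supported on $S_i$, then \eqref{eq-tangent} gives $\dot z_o=O(N_i(\lm)^{i-1}\|\dot\lm\|)$. So $G^i=O(N_i(\lm)^i)$. This proves both \eqref{eq-cascade} and triangularity.

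\emph{Types II and III.} For Type II, put $\mathfrak{T}=\emptyset$. Let $D_i$ be the set of non-input vertices outside $\mathfrak{T}$ of height at most $i-1$. Let $S_i$ consist of the coordinates of
\begin{itemize}
	\item the edges that end in $D_i$ and start outside $D_i$, all of which are trainable,
	\item the trainable edges that end at a trunk vertex of height $i-1$.
\end{itemize}
Every trainable edge ending at $v$ belongs to $S_{h(v)+1}$. So $S_1,\dots,S_H$ cover all the coordinates.

Fix $i$ and take $\dot\lm=\lm^i$. Put $N=N_i(\lm)$. Put $\Theta=1$ for Type II and $\Theta=1+\|\lm^i\|$ for Type III. Define
\[
d_v=\begin{cases}\dot z_v-z_v & \text{if }v\in D_i,\\ \dot z_v & \text{otherwise.}\end{cases}
\]
If $v$ is an input or $h(v)\geq i$, then $d_v=\dot z_v=0$. Next let $v\in D_i$. An edge $e\in In(v)$ either starts in $D_i$ and has $\dot\lm_e=0$, or starts outside $D_i$ and has $\dot\lm_e=\lm_e$. In both cases it contributes $B_e(\lm_e,z_{s(e)}+d_{s(e)})$ to the sum in \eqref{eq-tangent}. Therefore
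\begin{equation}\label{eq-defect}
d_v=\left(\s_v'(u_v)u_v-\s_v(u_v)\right)+\s_v'(u_v)\sum_{e\in In(v)}B_e(\lm_e,d_{s(e)})\quad\text{for }v\in D_i.
\end{equation}
We estimate $d_v$ at the non-input vertices in two cases.
\begin{itemize}
	\item[Case 1:] $h(v)=i-1$. All edges into $v$ start at height at least $i$. If $v\in D_i$, then $d_v=O(1)$ by \eqref{eq-defect}. If $v\in\mathfrak{T}$, then only the trainable edges contribute to \eqref{eq-tangent}, and they start at bounded vertices. So $d_v=O(\|\lm^i\|)$. Either way, $d_v=O(\Theta)$.
	\item[Case 2:] $h(v)<i-1$. Now $\lm_e=O(N)$ for all $e\in In(v)$. We claim that
	\[
	d_v=O\Big(N\big(1+\max_{e\in In(v)}\|d_{s(e)}\|\big)\Big).
	\]
	For $v\in D_i$, this follows from \eqref{eq-defect}. For $v\in\mathfrak{T}$, we have $\dot\lm_e=0$ on $In(v)$. An edge from $D_i$ to $v$ is trainable and so starts at a bounded vertex. Hence $\dot z_{s(e)}=d_{s(e)}+O(1)$ for all $e\in In(v)$, and the claim follows from \eqref{eq-tangent}.
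\end{itemize}
Descending through the heights, we obtain $d_o=O(N^H\Theta)$. Since $o\in D_i$,
\[
(\lm^i)^TG(\lm,y)=\nabla_zE(z_o,y)^T(z_o+d_o).
\]
For Type II, this is at least $-O(N^{2H})$ by \eqref{eq-convex}. For Type III, use \eqref{eq-convex} with $d=0$ and the bound on $\nabla_zE$ to get the lower bound $-O(N^H(1+\|\lm^i\|))$. This proves \eqref{eq-cascade}.
\end{proof}

\begin{remark}\label{rem-not-adequate}
Weight decay is in general not an adequate augmentation in the sense of \cite[Definition 3.2]{Wu}. Feed $u=\lm_1x_1+\lm_2\tanh(\lm_3x_2)$ into a chain of $\tanh$ units, so that the total height is $H$. Give every weight the value $t\geq1$. Take $x_1=-\tanh(1)$, $x_2=1/t$ and the squared error with label $1$. Then $u=0$ and $\lm^TG=-2\tanh'(1)\,t^{H-1}$. If $H\geq4$, then $\lm^T(G+\delta\lm)<0$ for large $t$, whatever the value of $\delta$.
\end{remark}

\subsection{Convergence of the algorithm}

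From now on, $\lm_k$ denotes the $k$-th iterate of \eqref{eq-sgd} for the map $G$ in \eqref{eq-backward}. This is the back-propagation algorithm with momentum and with weight decay on all trainable weights. For a distribution $\mu$ of samples, let $\cE(\lm)=\int_Yf(\lm,\ast)\,d\mu$ be the mean error and put $\cE_\delta(\lm)=\cE(\lm)+\frac\delta2\|\lm\|^2$.

Call the training problem \textbf{smooth} if all activations have Lipschitz derivatives. Call it \textbf{tame} if $\mu$ has finite support and the maps $\s_v$ and $E(\ast,y)$ are definable. All the activations and error functions named above are definable. For a tame problem, let $\mathcal{D}(\lm)$ be the convex hull of the values of $\int_YG(\lm,\ast)\,d\mu$ obtained by choosing, at each vertex and for each sample, any element of the Clarke Jacobian. If the problem is also smooth, then $\mathcal{D}(\lm)=\{\nabla\cE(\lm)\}$.

\begin{theorem}\label{thm-bp}
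There are integers $Q\leq P$, depending only on $H$, with the following property. Fix a network of height $H$ and of Type I, II or III, a momentum coefficient and initial weights. Let $c>0$ be the constant given by Theorem \ref{thm-confine} and Lemma \ref{lemma-network}. Assume that
\begin{equation}\label{eq-admissible}
\eta_k\leq c\,\delta_k^Q\ \text{ for all }k,\quad\text{or the network is of Type I and }\ \eta_k/\delta_k^Q\rightarrow0.
\end{equation}
Then $\delta_k^Q\|\lm_k\|$ is bounded uniformly over all $k$ and all sequences of samples. If the samples are independent with distribution $\mu$, then the following statements hold almost surely.
\begin{enumerate}
	\item Let $\delta_k=\delta$ be constant, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. If the problem is smooth, then $\{\cE_\delta(\lm_k)\}$ converges, $\nabla\cE_\delta(\lm_k)\rightarrow\mathbf{0}$, and $\nabla\cE_\delta$ vanishes at every limit point of $\{\lm_k\}$.
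	\item Let the schedule be as in {\rm(1)}. If the problem is tame, then $\{\cE_\delta(\lm_k)\}$ converges and every limit point $\lm$ of $\{\lm_k\}$ satisfies $\mathbf{0}\in\mathcal{D}(\lm)+\delta\lm$.
	\item Let the schedule be $P$-slow. If the problem is smooth and tame, then
	\begin{itemize}
		\item $\{\cE(\lm_k)\}$ converges, and its limit lies in a finite non-random set,
		\item $\|\nabla\cE(\lm_k)\|=o(\delta_k^{1/2})$,
		\item $\nabla\cE$ vanishes at every limit point of $\{\lm_k\}$.
	\end{itemize}
\end{enumerate}
For Type I, every schedule in {\rm(1)--(3)} satisfies \eqref{eq-admissible} automatically.
\end{theorem}

\begin{proof}
Take $r=H$ and $p=3H$, and let $Q$ and $P$ be as in Theorems \ref{thm-confine} and \ref{thm-vanish}. The uniform bound follows from Lemma \ref{lemma-network} and Theorem \ref{thm-confine}. Part (1) then follows from Lemma \ref{lemma-constant}. Part (3) follows from Theorem \ref{thm-vanish}, since $\cE$ is a finite sum of definable functions and $\mathcal{A}$ is certain. The last sentence holds because $\eta_k\rightarrow0$ in (1) and (2), while $\eta_k/\delta_k^Q\leq1/\log k$ for large $k$ in (3).

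For (2), put $\mathcal{D}_\delta(\lm)=\mathcal{D}(\lm)+\delta\lm$. This set-valued map is definable and locally bounded, with closed graph and nonempty compact convex values. By the calculus of conservative fields in \cite{BP}, it is conservative for $\cE_\delta$. This means that, along every absolutely continuous curve $\bw(t)$, for almost all $t$,
\[
\frac{d}{dt}\cE_\delta(\bw(t))=\bg^T\bw'(t)\quad\text{for all }\bg\in\mathcal{D}_\delta(\bw(t)).
\]
Let $\Sigma=\{\lm~|~\mathbf{0}\in\mathcal{D}_\delta(\lm)\}$. Along a solution of $\bw'\in-\mathcal{D}_\delta(\bw)$, the derivative above equals $-\|\bw'\|^2$. So $\cE_\delta$ is nonincreasing along it, and is not constant if $\bw(0)\notin\Sigma$. By the Sard theorem for definable conservative fields, also in \cite{BP}, the set $\cE_\delta(\Sigma)$ is finite.

Given these facts, \cite[Theorem 3.2]{DDKL} states that $\{\cE_\delta(\bw_k)\}$ converges and all limit points of $\{\bw_k\}$ lie in $\Sigma$, for any sequence $\bw_{k+1}=\bw_k-a_k(\bar\bh_k+\zeta_k)$ such that
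\begin{itemize}
	\item $\{\bw_k\}$ and $\{\bar\bh_k\}$ are bounded,
	\item $\sum a_k=\infty$, $\sum a_k^2<\infty$ and $\sum a_k\zeta_k$ converges,
	\item if $\bw_{k_j}\rightarrow\lm$, then the distance from $\frac1m\sum_{j=1}^m\bar\bh_{k_j}$ to $\mathcal{D}_\delta(\lm)$ tends to $0$.
\end{itemize}
Apply this to \eqref{eq-w}, with $\bar\bh_k=\int_YG(\lm_k,\ast)\,d\mu+\delta\lm_k\in\mathcal{D}_\delta(\lm_k)$ and $\zeta_k=\bh_k-\bar\bh_k$. As in Lemma \ref{lemma-constant}, $\bw_k-\lm_k\rightarrow\mathbf{0}$ and the $\zeta_k$ are bounded martingale differences. So the first two conditions hold almost surely. The third holds because $\mathcal{D}_\delta$ is locally bounded with closed graph and convex values. This proves (2).
\end{proof}

Some smallness of the learning rates is necessary for Type II. For the error $(\lm_1\lm_2)^2$ with $\beta=0$, the common value $t$ of two equal weights is multiplied by $1-\eta_k\delta_k-2\eta_kt^2$ at step $k$. If $\eta_k=\eta_0/(k+1)$ and initially $\eta_0t^2\geq2$, then $|t|$ at least triples at every step. We have not tried to optimize $P$, $Q$ or $c$, whose values are far from those used in practice.

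Theorem \ref{thm-bp} does not assert that the weights converge, and in Part (3) they need not be bounded. The outputs of the network on the training set do converge for almost all labels.

\begin{proposition}\label{prop-outputs}
In Part {\rm(3)} of Theorem \ref{thm-bp}, let $E$ be the squared error and let $\mu$ be uniform on $M$ samples with fixed inputs. List their labels in a vector $\by\in\R^m$ and the corresponding outputs in a vector $\bz(\lm)\in\R^m$. If $\by$ lies outside a certain definable set of dimension less than $m$, then $\{\bz(\lm_k)\}$ converges almost surely, and its limit lies in a finite non-random set.
\end{proposition}

\begin{proof}
We have $\cE_\delta(\lm)=\frac1M\|\bz(\lm)-\by\|^2+\frac\delta2\|\lm\|^2$. Write $Z_\delta(\by)$ for the set $Z^1_\delta$ of Subsection \ref{subsec-vanish}. The exponents in its definition do not depend on $\by$. Let $\mathcal{Z}$ be the definable set of pairs $(\by,\bar\bz)$ such that the distance from $\bar\bz$ to $\bz(Z_\delta(\by))$ has lower limit $0$ as $\delta\rightarrow0$. By the Monotonicity Theorem, this lower limit is a limit. We show that $\dim\mathcal{Z}\leq m$ by the classical argument for conormal bundles.

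Let $(\by(t),\bar\bz(t))$, $0\leq t\leq1$, be a definable $C^1$ arc in $\mathcal{Z}$. For small $\delta$, choose definably $\lm(\delta,t)\in Z_\delta(\by(t))$ so that $\bz(\lm(\delta,t))$ is nearest to $\bar\bz(t)$. Then $\bz(\lm(\delta,t))\rightarrow\bar\bz(t)$ for each $t$. By cell decomposition, the following holds on any interval $[t_0,t_1]$ avoiding a certain finite set: for small $\delta$, the map $\lm(\delta,\ast)$ is $C^1$ and every coordinate of $\bz(\lm(\delta,\ast))$ is monotone. In particular, $\bz(\lm(\delta,t))$ is uniformly bounded there. The chain rule and (D2) give
\[
\left[\frac1M\|\bz(\lm(\delta,t))-\by(t)\|^2+\frac\delta2\|\lm(\delta,t)\|^2\right]_{t_0}^{t_1}=-\frac2M\int_{t_0}^{t_1}(\bz(\lm(\delta,t))-\by(t))^T\by'(t)\,dt+O(\ve\delta^{-Q-1}).
\]
Let $\delta\rightarrow0$. By Lemma \ref{lemma-sard} and dominated convergence,
\[
\left[\|\bar\bz-\by\|^2\right]_{t_0}^{t_1}=-2\int_{t_0}^{t_1}(\bar\bz-\by)^T\by'\,dt.
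\]
Hence $(\bar\bz-\by)^T\bar\bz'=0$ along the arc. So the $1$-form $(\bar\bz-\by)^Td\bar\bz$ vanishes on every $C^2$ cell in $\mathcal{Z}$. Its differential $-\sum dy_i\wedge d\bar z_i$ then vanishes on the cell as well. This $2$-form is nondegenerate on $\R^{2m}$, so the cell has dimension at most $m$.

It follows that the fiber of $\mathcal{Z}$ over $\by$ is finite for all $\by$ outside a definable set of dimension less than $m$. Fix such a $\by$. The sequence $\{\bz(\lm_k)\}$ is bounded since $\{\cE(\lm_k)\}$ converges, and its limit points lie in that fiber by \eqref{eq-track}. For large $k$, we have $\|\lm_{k+1}-\lm_k\|\leq\ve_{k+1}^{53}$ by Lemma \ref{lemma-good}, and $\bz$ has Lipschitz constant at most $1/\ve_{k+1}$ on $\B_{\delta_{k+1}}$. So $\bz(\lm_{k+1})-\bz(\lm_k)\rightarrow\mathbf{0}$. A bounded sequence with finitely many limit points and vanishing increments converges.
\end{proof}

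\section{Back-Propagation with Weight Decay for a Network with One Cycle}\label{sec-cycle}

Theorem \ref{thm-vanish} makes no reference to an architecture. It applies to any smooth definable model with polynomial bounds as in (S), for instance to recurrent networks and transformers with the smooth activations above and a finite training set. For these it gives convergence with probability close to $1$, if the schedule is started late enough. We now show that probability $1$ cannot be reached in this generality, however small the learning rates are.

Consider a single linear unit with input weight $b$, a loop of weight $w$ and output weight $c$. After reading five numbers $x_4,\dots,x_0$, it returns $bc\,\pi(w)$, where $\pi(t)=\sum_{j=0}^4x_jt^j$. Let the input be uniform on $[-1,1]^5$, let the label always be $1$, and use the squared error. Then
\[
\cE(b,c,w)=1+\frac{b^2c^2}{3}\sum_{j=0}^4w^{2j}.
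\]
For each $\delta>0$, the polynomial $\cE_\delta$ is coercive, and the origin is its only stationary point. If we unrolled the loop and gave every edge its own weight, we would get a network of Type II.

\begin{proposition}\label{prop-cycle}
For this network, assume that:
\begin{enumerate}
	\item $\beta=0$, and the schedule satisfies $\eta_k\leq\frac12$ and $\inf_k(k+1)\eta_k>0$.
	\item $b_0>0$, $c_0>0$, $w_0>1$ and $b_0c_0w_0>12$.
\end{enumerate}
Then, with positive probability, $|b_k|$, $|c_k|$, $|w_k|$ and $\cE(b_k,c_k,w_k)$ all tend to infinity.
\end{proposition}

\begin{proof}
First, we exhibit one sequence of samples. At step $k$, take $\pi(t)=t^4/w_k-t^3$. Its coefficients lie in $[-1,1]$ as long as $w_k\geq1$. We have $\pi(w_k)=0$ and $\pi'(w_k)=w_k^2$. With $m_k=b_kc_kw_k$, the update is
\[
b_{k+1}=(1-\eta_k\delta_k)b_k,\qquad c_{k+1}=(1-\eta_k\delta_k)c_k,\qquad w_{k+1}=(1-\eta_k\delta_k+2\eta_km_k)w_k.
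\]
If $m_k\geq12$, then $w_{k+1}\geq w_k$ and
\[
m_{k+1}\geq\left((1-\eta_k)^3+2\eta_k(1-\eta_k)^2m_k\right)m_k\geq\left(1-3\eta_k+\tfrac12\eta_km_k\right)m_k\geq\left(1+\tfrac14\eta_km_k\right)m_k.
\]
So the construction continues forever and $m_k\rightarrow\infty$. For every $A>0$, it then follows that $m_{k+1}\geq(1+\frac{A}{k+1})m_k$ for large $k$. Thus $m_k$ grows faster than every power of $k$. Since $0<b_k\leq b_0$ and $0<c_k\leq c_0$, we get, for all large $k$,
\begin{equation}\label{eq-escape}
|w_k|>(k+1)^4,\qquad|b_kw_k|>1,\qquad|c_kw_k|>1.
\end{equation}
The $k$-th iterate depends continuously on the first $k$ samples. So, for each large $k$, the random iterate satisfies \eqref{eq-escape} with positive probability.

Next, suppose that \eqref{eq-escape} holds and that the sample at step $k$ has $|x_4|\geq(k+1)^{-2}$. We omit the subscript $k$ on the weights. Uniformly under these conditions, as $k\rightarrow\infty$,
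\[
\pi(w)=(1+o(1))x_4w^4,\qquad w\pi'(w)=(4+o(1))\pi(w),\qquad|bc\,\pi(w)|\rightarrow\infty.
\]
So the update multiplies $b$, $c$ and $w$ by $1-\eta_k\delta_k$ minus, respectively,
\[
(2+o(1))\eta_kc^2\pi(w)^2,\qquad(2+o(1))\eta_kb^2\pi(w)^2,\qquad(8+o(1))\eta_kb^2c^2\pi(w)^2/w^2.
\]
For large $k$, each of these three numbers is at least $\eta_kx_4^2w^2\geq\eta_k(k+1)^4\geq3$. Hence $|b|$, $|c|$ and $|w|$ all at least double, and \eqref{eq-escape} holds at time $k+1$.

The condition on $x_4$ holds at every step $j\geq k$ with probability $\prod_{j\geq k}(1-(j+1)^{-2})>0$, independently of the first $k$ samples. This proves the proposition.
\end{proof}

\end{document}
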